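\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\argmin}{\operatornamewithlimits{\arg\min}}
\newcommand{\argmax}{\operatornamewithlimits{\arg\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Exact Primal Recovery in Column Partition based Convex Optimization: A Price Trichotomy and Linear Convergence without Error Bounds}
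\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many shared real numbers, or prices, are needed for agents coupled by $m$ linear measurements to recover their blocks of an exact solution of a basis pursuit, LASSO or basis pursuit denoising problem with local polyhedral constraints. For every semialgebraic convex penalty the answer is exactly one of $m$, $2m$ and $m(m+1)/2+1$. The three cases are represented by the $\ell_1$-norm, the group norm and the nuclear norm, and the same numbers give the optimal count of shared bits per bit of accuracy. In particular, only polyhedral penalties admit separable exact regularization for all data. We then show that every separable semialgebraic convex program with a Lagrange multiplier can be solved on any connected network, without a coordinator, with iterates that converge linearly. For blocks of bounded size, the asymptotic cost is $O(m^2)$ bits per link per bit of accuracy, whatever the number of agents, the conditioning or the degeneracy of the problem. This order is optimal among consensus based schemes. The proof shows that all the degeneracy of such a program is carried by at most $5m$ agents.
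\end{abstract}

\section{Motivation and Introduction} \label{sect:intro}

Dual decomposition is a basic tool for convex programs in which many variables are tied together by few constraints. A model case is basis pursuit (BP), $\min \|x\|_1$ subject to $Ax=b$, where $A$ has $m$ rows and its many columns are divided among $p$ agents. The agents agree on a dual vector $y\in\R^m$, which may be viewed as a list of $m$ prices. Each of them then tries to compute its block of $x$ from $y$ and its own columns. This last step is delicate. Without strict convexity, an agent has many best responses to the optimal prices, and independent choices among them usually violate $Ax=b$.

Shen, Hu and Kammara \cite{SHK} handle this step by exact regularization. Their two-stage schemes reduce the LASSO and basis pursuit denoising (BPDN) to a BP-like problem, add a small quadratic term, and decode the solution from one dual vector. The result is exact for $\ell_1$-type penalties. For the group norm they show that exactness can fail and assume it when needed, and they leave broader classes of problems to future work. This raises two questions. How many shared numbers does exact recovery require if the agents may use any local rule? Can the agents approach an exact solution at a linear rate, with traffic per link that does not grow with $p$, when the problem is neither polyhedral nor strongly convex?

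That prices alone may fail to coordinate is a classical observation \cite{BF,HMRRV}, and real-valued message spaces have long been studied in economics \cite{MR}. For polyhedral problems the remedy is a quadratic perturbation \cite{Jen,MM,Sch}, which is used for distributed BP in \cite{Mota}; a criterion for its exactness on a given convex program is established in \cite{FT}. Approximate recovery is treated in \cite{CLRRW,MARA}. The work closest to our first question is that of Cummings et al.\ \cite{CLRRW}, who introduce the broadcast model used below. They show that $m$ times a logarithmic number of bits suffice to make a bounded Lipschitz separable program nearly feasible and nearly optimal in value. Such guarantees say little about the distance to a solution, since a residual of $\varepsilon^{2^m}$ may be compatible with a distance of $\varepsilon$ \cite{Sturm}. Accordingly, linear convergence results for distributed schemes rely on strong convexity or on error bounds, e.g., \cite{YNRG,ZWLY}. We know of no earlier answer to either question.

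Our first main result, Theorem~\ref{thm:trichotomy}, is that the number of prices depends only on the sets on which the penalty $\varphi$ touches its supporting affine functions. We call these sets the flats of $\varphi$.
\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
Type & Penalty & Examples & Prices \\ \hline
I & piecewise affine & $\ell_1$, $\ell_\infty$, linear programs & $m$ \\
II & not of type I, all flats polyhedral & group norms, quadratic programs & $2m$ \\
III & some flat is not polyhedral & nuclear norm & $\frac{m(m+1)}2+1$ \\ \hline
\end{tabular}
\end{center}
Our second main result, Theorem~\ref{thm:main_conv}, answers the second question affirmatively for all semialgebraic convex costs, provided that a multiplier exists. If each agent holds at most $q$ real data entries, then $(5mq+12m)\log_2(1/\varepsilon)+O(1)$ bits per link bring the iterates within distance $\varepsilon$ of a solution. For blocks of bounded size, $q=O(m)$, which matches the order of the type III lower bound. This is a result on asymptotic communication: local computation is not charged, and the additive constant depends on the instance and can be very large. For group norms we also give an explicit two-stage scheme that removes the exactness assumption of \cite{SHK}.

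Several of our tools are known. The prices for type III come from facial reduction \cite{BW} and projection onto a minimal face \cite{DLW}. We also use a dimension bound for singular points of convex functions \cite{AK}, the device of adjoining a kernel vector to a singular system \cite{LVZ}, quantization on shrinking grids \cite{TL}, and identification by enumeration \cite{Gold}. The new ingredients are the matching lower bounds and Proposition~\ref{prop:core}. The latter uses convexity at every order of differentiation to show that sharing the data of $5m$ agents turns the problem into a nonsingular system of equations.

Section~\ref{sect:formulation} describes the problems and the recovery model. Sections~\ref{sect:prices} and~\ref{sect:lower} prove the upper and lower bounds of the trichotomy. The distributed algorithms are presented in Section~\ref{sect:algorithms} and analyzed in Section~\ref{sect:convergence}, and Section~\ref{sect:conclusions} concludes.

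{\it Notation}. For a convex set $\Ccal$, we write $\iota_\Ccal$, $\ri\Ccal$ and $\aff\Ccal$ for its indicator function, relative interior and affine hull. The nearest point map onto a set is $\Pi$, and $e_1,\ldots,e_m$ is the standard basis of $\R^m$. PA stands for piecewise affine with finitely many pieces. Logarithms have base $2$. A term $O(1)$ may depend on the instance but not on $\varepsilon$.

\section{Problem Formulation and Recovery Schemes} \label{sect:formulation}

Agent $i$ holds a matrix $A_i\in\R^{m\times n_i}$ and a closed proper convex function $f_i$. With $Ax:=\sum_i A_ix_i$, consider
\begin{equation} \label{eqn:P}
 \min_{x=(x_1,\ldots,x_p)} \ \sum_{i=1}^p f_i(x_i)+g(Ax-b).
\end{equation}
Its solution set $\Hcal$ is always assumed to be nonempty.

\gap
\noindent $\bullet$ {\bf BP, LASSO and BPDN}. These correspond to $g=\iota_{\{0\}}$, $g=\frac12\|\cdot\|_2^2$ and $g=\iota_{\{\|\cdot\|_2\le\sigma\}}$ with $\sigma>0$, respectively. One of the three is fixed and known to all agents. In the BP case, $(x,y)$ is a {\em KKT pair} if $Ax=b$ and $A_i^Ty\in\partial f_i(x_i)$ for all $i$; then $x\in\Hcal$.

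\gap
\noindent $\bullet$ {\bf Penalties and Their Types}. Fix a semialgebraic convex function $\varphi:\R^r\to\R$. We call (\ref{eqn:P}) a {\em $\varphi$-problem} if
\begin{equation} \label{eqn:cost}
 f_i(x_i)=c_i^Tx_i+\sum_j\varphi(E_{ij}x_i)+\iota_{\{C_ix_i\le d_i\}},\qquad i=1,\ldots,p,
\end{equation}
where the sum is finite. The {\em data} $\omega_i$ of agent $i$ are the entries of $A_i,c_i,E_{ij},C_i,d_i$, and its {\em format} is the list of their sizes. The formats and $p$ are arbitrary. The {\em flats} of $\varphi$ are the sets $\Lcal(v):=\argmin_u\,[\varphi(u)-v^Tu]$. If $\varphi$ is PA, all its flats are polyhedral, so the three types in Section~\ref{sect:intro} are exhaustive and mutually exclusive. Let
\[
 D_\varphi:=m \ \text{ (type I)},\qquad D_\varphi:=2m \ \text{ (type II)},\qquad D_\varphi:=\tfrac{m(m+1)}2+1 \ \text{ (type III)}.
\]
The nonempty flats of a norm are $\{0\}$ and the cones over the exposed faces of its unit ball. Thus $\|\cdot\|_2$ with $r\ge2$, which generates the group norms, has type II. So does $\varphi(t)=t^2$. The nuclear norm on $n\times n$ matrices with $n\ge 2$ has type III, since $\Lcal(I)$ is the positive semidefinite cone.

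\gap
\noindent $\bullet$ {\bf Recovery Schemes}. A {\em scheme with $D$ prices} consists of semialgebraic maps $\Delta_a(\omega,\theta)$, $\theta\in\R^D$, one for each label $a\in\mathbb N$ and each format. It {\em solves} an instance if $(\Delta_a(\omega_i,\theta))_{i=1}^p\in\Hcal$ for some $(a,\theta)$. The label carries discrete information, such as a regularization parameter $1/a$. A partially defined map is extended by zero.

A {\em binary scheme} is subject to no regularity requirement beyond measurability. For given $p$ and formats, agent $i$ outputs a Borel function of $b$, of $\omega_1,\ldots,\omega_i$, and of a binary string common to all agents. We let $\ell_\varepsilon$ be the least length of a string for which the joint output is within distance $\varepsilon$ of $\Hcal$. Access to the data of earlier agents only strengthens the lower bounds; the schemes we construct use $\omega_i$ alone.

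\gap
The following reduction is essentially \cite[Proposition 2.2]{SHK}.

\begin{lemma} \label{lem:reduction}
Let $x^*$ solve a $\varphi$-problem. Then the BP problem with the same agents and right hand side $Ax^*$ has a KKT pair, and each of its solutions solves the original problem.
\end{lemma}

\begin{proof}
The term $g(Ax-b)$ is constant on $\{Ax=Ax^*\}$. Hence $x^*$ solves the BP problem, and every other solution has the same value in (\ref{eqn:P}). A multiplier exists because a real-valued convex function is minimized under affine constraints \cite[Theorem 28.2]{Rock}.
\end{proof}

We use two standard facts \cite[Chapters 2 and 9]{BCR}, both of which preserve a real closed field of coefficients.
\begin{itemize}
\item[(S1)] Sets and maps obtained from semialgebraic ones by first-order formulas are semialgebraic.
\item[(S2)] The domain of a semialgebraic map splits into finitely many connected analytic semialgebraic submanifolds, on each of which the map is analytic of constant rank. Moreover, $\dim(\ol Z\setminus Z)<\dim Z$ for every nonempty semialgebraic set $Z$.
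\end{itemize}

\section{Hierarchical Prices: Constructions and Properties} \label{sect:prices}

\subsection{Exact Recovery from Hierarchical Prices}

For a list $\theta=(y,w_1,\ldots,w_\nu,z)$ of vectors in $\R^m$, define
\begin{equation} \label{eqn:response}
 F_i^0:=\argmin_{x_i}\,[f_i(x_i)-y^TA_ix_i],\qquad
 F_i^j:=\argmax_{x_i\in F_i^{j-1}}\,w_j^TA_ix_i,\qquad
 X_i(\theta):=\Pi_{F_i^\nu}(A_i^Tz).
\end{equation}
The sets $F_i^j=F_i^j(\theta)$ are closed and convex. The {\em response} $X_i(\theta)$ is defined whenever $F_i^\nu$ is nonempty. Let $X:=(X_1,\ldots,X_p)$ and $K^j:=\sum_iA_iF_i^j$. If $AX(\theta)=b$, then $(X(\theta),y)$ is a KKT pair.

\begin{proposition} \label{prop:hierarchy}
Suppose a BP problem with closed proper convex costs has a KKT pair. Then there is a list $\theta$ with $AX(\theta)=b$ such that $m_j:=\dim K^j$ satisfy $m\ge m_0>\cdots>m_\nu$. Further, there are sets $J_j\subseteq\{1,\ldots,m\}$ of size $m_j$ such that:
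\begin{itemize}
\item[(i)] The coordinate projection maps $\aff K^j$ bijectively onto $\R^{J_j}$;
\item[(ii)] $w_j$ is supported on $J_{j-1}$ and has an entry $\pm1$, and $z$ is supported on $J_\nu$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $y$ from a KKT pair, so that $b\in K^0$. Suppose $b\in K^j$, and choose $J_j$ as in (i). If $b\notin\ri K^j$, some linear functional is nonconstant on $K^j$ and maximized at $b$. Up to a constant, it agrees on $K^j$ with a functional supported on $J_j$, which we scale to obtain $w_{j+1}$. In any decomposition $b=\sum_iA_ix_i$ with $x_i\in F_i^j$, each $x_i$ must lie in $F_i^{j+1}$. Thus $K^{j+1}$ is the face of $K^j$ exposed by $w_{j+1}$. It contains $b$ and has smaller dimension.

The process ends with $b\in\ri K^\nu$. The convex function $\beta\mapsto\min\{\frac12\|x\|_2^2 \,|\, x_i\in F_i^\nu,\ Ax=\beta\}$ has domain $K^\nu$. It therefore has a subgradient $z$ at $b$, which can be taken supported on $J_\nu$. The minimizer for $\beta=b$ then minimizes $\frac12\|x\|_2^2-z^TAx$ over $\prod_iF_i^\nu$, so it equals $X(\theta)$.
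\end{proof}

\begin{proposition} \label{prop:upper}
There is a scheme with $D_\varphi$ prices that solves every $\varphi$-problem.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to treat a BP problem with a multiplier $y$. All maps below are semialgebraic by (S1).

{\em Type I}. For a large integer $a$, adding $\|x\|_2^2/(2a)$ is an exact regularization \cite{MM}, \cite[Proposition 3.1]{SHK}. If $\theta\in\R^m$ is a multiplier of the regularized problem, then the $i$th block of its solution is the unique minimizer of $f_i(x_i)+\|x_i\|_2^2/(2a)-\theta^TA_ix_i$.

{\em Type II}. Fix $\ol x_i\in F_i^0$. By optimality, there are $v_j\in\partial\varphi(E_{ij}\ol x_i)$ such that $\ol x_i$ minimizes $l^Tx_i$ on $\{C_ix_i\le d_i\}$, where $l:=c_i-A_i^Ty+\sum_jE_{ij}^Tv_j$. On this polyhedron,
\[
 f_i(x_i)-y^TA_ix_i=l^Tx_i+\sum_j\big[\varphi(E_{ij}x_i)-v_j^TE_{ij}x_i\big],
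\]
and $\ol x_i$ minimizes every term. Hence $F_i^0$ is the intersection of a face of the polyhedron with the sets $E_{ij}^{-1}\Lcal(v_j)$, so it is polyhedral. The problem $\min\{\frac12\|x\|_2^2 \,|\, x_i\in F_i^0,\ Ax=b\}$ thus has a multiplier $z$, and its solution is $X(y,z)$.

{\em Type III}. Apply Proposition~\ref{prop:hierarchy}, and put $\nu$, the sets $J_j$ and the positions and signs of the entries $\pm1$ in the label. With $t:=m_\nu$, the number of remaining real entries is
\[
 m+\sum_{j=1}^\nu(m_{j-1}-1)+t\ \le\ m+\sum_{k=t}^{m-1}k+t\ =\ \frac{m(m+1)}2+\frac{t(3-t)}2\ \le\ \frac{m(m+1)}2+1. \qedhere
\]
\end{proof}

\subsection{Recovery from Rounded Prices}

The responses (\ref{eqn:response}) are generally discontinuous in $\theta$. Nevertheless, an agent can use its own data to undo the effect of rounding.

\begin{lemma} \label{lem:rounding}
For each scheme with $D$ prices, there is a binary scheme such that $\ell_\varepsilon\le D\log(1/\varepsilon)+O(1)$ on every instance solved by the former.
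\end{lemma}

\begin{proof}
Fix $a$ and $\omega$, and write $\Delta:=\Delta_a(\omega,\cdot)$. Let $Z_0:=\R^D$. Let $Z_{j+1}$ consist of the points of $Z_j$ having no neighborhood in $Z_j$ on which $\Delta$ is Lipschitz. These sets are closed and depend semialgebraically on $\omega$. Split $Z_j$ as in (S2). A point that lies in a piece of top dimension, and in the closure of no other piece, is not in $Z_{j+1}$. Hence the dimensions decrease strictly and $Z_{D+1}=\emptyset$.

Given $\wt\theta$ and $\eta>0$, the agent takes the largest $j$ with $\dist(\wt\theta,Z_j)\le\eta$. It outputs $\Delta(\theta')$, where $\theta'$ is the lexicographically least point of $Z_j$ nearest to $\wt\theta$. Suppose $\theta\in Z_j\setminus Z_{j+1}$, $\|\wt\theta-\theta\|_2\le\eta$ and $2\eta<\dist(\theta,Z_{j+1})$. Then the agent selects this $j$, and $\|\theta'-\theta\|_2\le2\eta$. So its error is $O(\eta)$ as $\eta\to0$.

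The string consists of a prefix code for $a$ and the integer parts of $\theta$, followed by $k$ binary digits of each coordinate. The agents read $k$ from its length and use $\eta=\sqrt D\,2^{-k}$. It suffices to take $k=\log(1/\varepsilon)+O(1)$.
\end{proof}

\section{Lower Bounds and the Price Trichotomy} \label{sect:lower}

\subsection{Triangular Families of Problems}

We construct instances in which every agent must output a parameter that is invisible in its own data and in the data of its predecessors. Let $T=T_1\times\cdots\times T_L$ be a product of boxes of total dimension $D$. A family of instances indexed by $\tau=(\tau^1,\ldots,\tau^L)\in T$ is {\em triangular of dimension $D$} if $p$, $b$ and the formats are fixed, the data are Borel in $\tau$, and for each $l\le L$:
\begin{itemize}
\item[(a)] $\omega_l$ depends only on $\tau^1,\ldots,\tau^{l-1}$;
\item[(b)] A fixed subvector of $x_l$ equals $\tau^l$ at every solution.
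\end{itemize}

\begin{lemma} \label{lem:counting}
On a triangular family of dimension $D$, every binary scheme satisfies, for almost all $\tau$,
\[
 \ell_\varepsilon\ge D\log(1/\varepsilon)-2\log\log(1/\varepsilon)-O(1)\qquad\text{as }\varepsilon\to0.
\]
A scheme with fewer than $D$ prices fails for almost all $\tau$.
\end{lemma}

\begin{proof}
Fix a string. If it yields accuracy $\varepsilon$, then each $\tau^l$ is within $\varepsilon$ of a Borel function of $\tau^1,\ldots,\tau^{l-1}$. Integrating in the order $\tau^L,\ldots,\tau^1$ shows that such $\tau$ lie in a set of volume at most $(2\varepsilon)^D$. There are fewer than $2^{k+1}$ strings of length at most $k$. Hence the parameters with $\ell_{2^{-j}}\le Dj-2\log j$ lie in a set of volume at most $2^{D+1}/j^2$. The Borel--Cantelli lemma and the monotonicity of $\ell_\varepsilon$ give the first claim. The second follows from Lemma~\ref{lem:rounding}.
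\end{proof}

The next lemma extracts a curved cost from types II and III, and a curved constraint from type III.

\begin{lemma} \label{lem:curvature}
The following hold, with $I_0$ and $I_1$ compact intervals of positive length:
\begin{itemize}
\item[(i)] If $\varphi$ is not PA, then its restriction to some line is $C^2$ with positive second derivative near some $I_0$;
\item[(ii)] If a flat $\Lcal$ is not polyhedral, then there are an affine map $B:\R^2\to\R^r$ and a $C^2$ function $\psi$ near some $I_1$ such that, for each $\tau\in I_1$, the point $(-\psi(\tau),\tau)$ is the unique maximizer of $s+\psi'(\tau)t$ over $Q:=\{(s,t)\,|\,B(s,t)\in\Lcal\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (S2), $\varphi$ is $C^2$ on finitely many connected open sets with dense union. If its Hessian vanished on all of them, $\varphi$ would be affine on each. By convexity and continuity, $\varphi$ would be the maximum of these affine functions, a contradiction.

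(ii) Work in $\aff\Lcal$, which has dimension at least two. The boundary of $\Lcal$ is a topological hypersurface, so by (S2) finitely many connected, relatively open $C^2$ pieces are dense in it. Suppose each piece has zero second fundamental form. Then each lies in a supporting hyperplane. These hyperplanes bound a polyhedron that contains $\Lcal$ and whose interior misses the boundary of $\Lcal$. This polyhedron equals $\Lcal$, a contradiction. Hence some normal curvature is nonzero. Let $B$ parametrize the corresponding normal plane, with $s$ along the outer normal. Locally $Q=\{s\le-\psi(t)\}$ with $\psi''>0$. The stated point is a strict local maximizer, and thus the unique global one by convexity.
\end{proof}

\begin{proposition} \label{prop:families}
For each of BP, LASSO and BPDN and each $b$, there is a triangular family of $\varphi$-problems of dimension $D_\varphi$. Each agent has at most three variables and $O(m)$ data entries. If $\varphi$ is a norm, one can take all $c_i=0$.
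\end{proposition}

\begin{proof}
In each case we construct some agents, a vector $y\ne0$ and points $\ol x_i\in F_i^0$ with the following property:
\begin{equation} \label{eqn:rigid}
 x_i\in F_i^0 \ \ \forall\, i\quad\text{and}\quad\sum_iA_ix_i=\sum_iA_i\ol x_i\qquad\Longrightarrow\qquad x=\ol x.
\end{equation}
The family is then completed as follows. Since $y\ne0$, the function $g(u)+y^Tu$ has a unique minimizer $\ol u$. Append a last agent with zero cost, one variable fixed at $1$, and the column $b+\ol u-\sum_iA_i\ol x_i$. With $u=Ax-b$, the objective equals
\[
 \sum_i\big[f_i(x_i)-y^TA_ix_i\big]+\big[g(u)+y^Tu\big]+y^Tb.
\]
Every bracket is minimized at $(\ol x,1)$. By (\ref{eqn:rigid}), this point is the unique solution.

A {\em segment agent along $a\in\R^m$} has one variable $t\in[0,1]$, the column $a$ and the cost $(y^Ta)t$. Its set $F^0$ is $[0,1]$, and its point $\ol x$ is a new parameter in $[0,1]$.

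{\em Type I}. Take $y=e_1+\cdots+e_m$ and segment agents along $e_1,\ldots,e_m$.

{\em Type II}. Add a linear function to the restriction in Lemma~\ref{lem:curvature}(i) to get $\psi_0$ with $\psi_0'>0$ and $\psi_0''>0$ on $I_0$. For $j=1,\ldots,m$, the $j$th {\em curved agent} has one variable in $I_0$, the cost $\psi_0$ and the column $e_j$. Given parameters $\tau_j\in I_0$, put $y_j:=\psi_0'(\tau_j)$. Then $F_j^0=\{\tau_j\}$. Follow these agents by segment agents along $e_1,\ldots,e_m$. Property (\ref{eqn:rigid}) is clear, and there are $2m$ parameters.

{\em Type III}. Begin with the same curved agents and the same $y$. Apply Lemma~\ref{lem:curvature}(ii) to a nonpolyhedral flat $\Lcal(v)$. For $1\le k<j\le m$, take a parameter $\tau_{kj}\in I_1$ and put $\mu_{kj}:=\psi'(\tau_{kj})$. Define
\[
 a^1_j:=e_j,\qquad a^{k+1}_j:=a^k_j-\mu_{kj}\,a^k_k\quad(j>k).
\]
The vectors $a^k_k,\ldots,a^k_m$ are a basis of a subspace $V_k$. The functional $\lambda_k$ on $V_k$ given by $\lambda_k(a^k_k)=1$ and $\lambda_k(a^k_j)=\mu_{kj}$ has kernel $V_{k+1}$.

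Agent $(k,j)$ has variables $(s,t)$ in a fixed box containing the arc $\{(-\psi(\tau),\tau)\,|\,\tau\in I_1\}$. Its columns are $a^k_k$ and $a^k_j$, and its cost is
\[
 \varphi(B(s,t))-v^TB(s,t)+y^T\big(s\,a^k_k+t\,a^k_j\big).
\]
Its set $F^0$ is the part of $Q$ in the box, and we let $\ol x_{kj}:=(-\psi(\tau_{kj}),\tau_{kj})$. List these agents in order of increasing $k$, followed by one segment agent along $a^m_m$. The data of agent $(k,j)$ involve only $y$ and the parameters with first index below $k$, so (a) holds. The number of parameters is $m+m(m-1)/2+1=D_\varphi$.

To check (\ref{eqn:rigid}), note that $x$ and $\ol x$ agree on the curved agents. Suppose they agree on all agents with first index below $k$. Apply $\lambda_k$ to $\sum_iA_i(x_i-\ol x_i)=0$. The columns of all later agents lie in $V_{k+1}$, so
\[
 \sum_{j>k}\Big[(s_{kj}+\mu_{kj}t_{kj})-\big(-\psi(\tau_{kj})+\mu_{kj}\tau_{kj}\big)\Big]=0.
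\]
By Lemma~\ref{lem:curvature}(ii), each term is nonpositive and vanishes only if $x_{kj}=\ol x_{kj}$. This completes the induction. The segment agent agrees as well, since $a^m_m\ne0$.

Finally, an extra variable $x_0$ fixed at $1$ makes all affine maps linear, so the costs have the form (\ref{eqn:cost}). All domains and data are uniformly bounded. If $\varphi$ is a norm, choose $u_0$ with $\varphi(u_0)=1$. A linear term $c^Tx$ can then be replaced by $\varphi((c^Tx+Mx_0)u_0)=c^Tx+M$ with $M$ large.
\end{proof}

Combining Propositions~\ref{prop:upper} and~\ref{prop:families} with Lemmas~\ref{lem:rounding} and~\ref{lem:counting} gives the first main result.

\begin{theorem} \label{thm:trichotomy}
Let $\varphi:\R^r\to\R$ be convex and semialgebraic, and let $m\ge1$. For each of BP, LASSO and BPDN, the following hold:
\begin{itemize}
\item[(i)] The least number of prices in a scheme that solves all $\varphi$-problems is $D_\varphi$, that is, $m$, $2m$ or $m(m+1)/2+1$ according as $\varphi$ has type I, II or III;
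\item[(ii)] Some binary scheme has $\ell_\varepsilon\le D_\varphi\log(1/\varepsilon)+O(1)$ on every $\varphi$-problem;
\item[(iii)] Every binary scheme has $\liminf_{\varepsilon\to0}\ell_\varepsilon/\log(1/\varepsilon)\ge D_\varphi$ on some $\varphi$-problem with a unique solution.
\end{itemize}
If $\varphi$ is a norm, these statements remain true for the problems with all $c_i=0$.
\end{theorem}

Thus, if each stage of a method produces one shared vector in $\R^m$, then exact recovery needs one such vector for type I, two for type II, and more than $(m+1)/2$ for type III. No semialgebraic penalty lies in between.

\subsection{Failure of Exact Regularization beyond Polyhedral Penalties}

Theorem~\ref{thm:trichotomy} yields a converse to exact regularization of polyhedral problems. It holds even if each agent tailors the regularizer to its own data.

\begin{corollary} \label{coro:converse}
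For each format, let $h(\omega,x)$ be real-valued, semialgebraic and strongly convex in $x$. Suppose that for every $\varphi$-problem of BP form with $m$ rows and all small $\alpha>0$, adding $\alpha\sum_ih(\omega_i,x_i)$ to the objective yields a minimizer in $\Hcal$. Then $\varphi$ is PA.
\end{corollary}

\begin{proof}
The type I argument in Proposition~\ref{prop:upper} gives a scheme with $m$ prices. Hence $D_\varphi\le m$.
\end{proof}

The two jumps in the trichotomy also occur without local constraints or linear terms.

\begin{example} \rm
Consider the grouped BP, $\min\sum_i\|x_i\|_2$ subject to $Ax=b$, with $m\ge3$ and $b=10m^2e_m$. Take parameters $\tau^1\in[1,2]^m$ and $\tau^2,\ldots,\tau^{m-1}\in[1,2]$, and put $y:=\tau^1/\|\tau^1\|_2$. Let $A_1:=I_m$, let $A_j:=e_j/y_j$ for $1<j<m$, and let
\[
 t:=y^Tb-\|\tau^1\|_2-\sum_{1<j<m}\tau^j\ \ge\ 5m^{3/2}-4m>0,\qquad A_m:=\frac1t\Big(b-\sum_{j<m}A_j\tau^j\Big).
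\]
Then $F_1^0=\R_+y$, and $F_j^0=\R_+$ for $j>1$ since $A_j^Ty=1$. The vectors $y,A_2,\ldots,A_m$ span $\R^m$, so $(\tau^1,\ldots,\tau^{m-1},t)$ is the unique solution. The family is triangular of dimension $2m-2>m$. Hence every regularizer of the kind in Corollary~\ref{coro:converse} fails on almost all of these grouped BP problems. \hfill$\square$
\end{example}

\begin{example} \rm
Let $m=2n+1$. For $k=1,\ldots,n$, agent $k$ has a square matrix variable $U_k$ indexed by $0,\ldots,n$, whose cost is its nuclear norm. Impose the $n$ measurements $\operatorname{tr}U_k=1$. The total cost is then at least $n$, with equality exactly when all $U_k$ are symmetric positive semidefinite. For such matrices, the subcolumn $\xi_k:=((U_k)_{j0})_{j=k}^n$ ranges over the ball of radius $1/2$.

Given $\tau^k\in[0,\frac1{4n}]^{n-k}$, let $\ol\xi_k:=((\frac14-\|\tau^k\|_2^2)^{1/2},\tau^k)$. Let the columns of $N_k$ be a basis of $\ol\xi_k^\perp$ depending continuously on $\tau^k$. Impose the $n$ further measurements
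\[
 \sum_{k=1}^nN_1\cdots N_{k-1}(\xi_k-x_0\ol\xi_k)=0,
\]
where $x_0$ belongs to a last agent with cost $|x_0|$, and the last measurement is $x_0=1$. At a solution, $\xi_1-\ol\xi_1$ is orthogonal to $\ol\xi_1$, which forces $\xi_1=\ol\xi_1$. Cancelling $N_1$ and repeating gives $\xi_k=\ol\xi_k$ for all $k$. Hence plain nuclear norm minimization needs at least $n(n-1)/2$ prices. \hfill$\square$
\end{example}

\section{Column Partition based Distributed Algorithms} \label{sect:algorithms}

Theorem~\ref{thm:trichotomy} does not say how the prices are found. We now let the agents compute a solution over a connected undirected graph.

\subsection{An Exact Two-stage Algorithm for Group Norms} \label{subsect:group}

Let the total cost be $f(x):=\sum_l\|E_lx\|_2$ on a product $\Ccal$ of local polyhedra, where each $E_l$ acts on the block of one agent. Under the assumptions made there, the dual problems in \cite[Section 4.1]{SHK} provide
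\begin{equation} \label{eqn:stage1}
 \beta=Ax^*\qquad\text{and}\qquad v_l\in\partial\|\cdot\|_2(E_lx^*)\quad\forall\, l,\qquad\text{for some }x^*\in\Hcal.
\end{equation}
For the standard group LASSO with parameter $\lambda$, these are $\beta=b-y$ and $v_i=A_i^Ty/\lambda$, where $y$ is the optimal residual $b-Ax^*$. The second stage of \cite{SHK} uses only $\beta$. We also use $v=(v_l)$, and replace $f$ by
\[
 f_v(x):=\sum_l\Big(|v_l^TE_lx|+\big\|(I-v_lv_l^T)E_lx\big\|_1\Big).
\]
This is an $\ell_1$-type penalty that is separable over the agents, so the dual approach of \cite{SHK} applies to it.

\begin{algorithm}[ht]
\caption{Two-stage Algorithm for Group Norms} \label{algo:group}
\begin{algorithmic}[1]
\STATE Stage 1: compute an approximation $(\wh\beta,\wh v)$ of a pair $(\beta,v)$ satisfying (\ref{eqn:stage1}).
\STATE Stage 2: for a small $\alpha>0$, compute $\wh x:=\argmin\{f_{\wh v}(x)+\frac\alpha2\|x\|_2^2 \,|\, x\in\Ccal,\ Ax=\wh\beta\}$.
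\end{algorithmic}
\end{algorithm}

\subsection{An Algorithm for General Semialgebraic Costs} \label{subsect:general}

Fix a countable field $\Bbbk\subset\R$ of constants known to all agents. For a tuple $\omega$ of reals, a set or map is {\em defined over $\omega$} if it is semialgebraic with coefficients in the real closure of $\Bbbk(\omega)$. Equivalently, it is given by a first-order formula with coefficients in $\Bbbk$ and parameters $\omega$. We make the following assumption.
\begin{itemize}
\item[(A)] The problem has BP form and has a KKT pair. Each $A_i$ and each closed proper convex cost $f_i$ is defined over a tuple $\omega_i$ of at most $q$ reals, known to agent $i$.
\end{itemize}
The costs may include second-order cone or semidefinite constraints. LASSO and BPDN are put in BP form by adding an agent with cost $g$, matrix $-I_m$ and no private data. Each agent may compute exactly with its own data, but only bits cross the links. For a set $S$ of agents, write $\omega_S:=(\omega_i)_{i\in S}$.

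\begin{example} \rm
The following standard example shows the difficulty; cf.\ \cite{Sturm}. Let agent $j\le m$ have zero cost on $\{(s_j,t_j)\,|\,s_j^2\le t_j\}$, with the coupling constraints $t_j=s_{j+1}$ for $j<m$ and $t_m=0$. Then (A) holds with $y=0$, and $\Hcal=\{0\}$. The point $s_j=\varepsilon^{2^{j-1}}$, $t_j=\varepsilon^{2^j}$ is at distance at least $\varepsilon$ from $\Hcal$ and has residual $\varepsilon^{2^m}$. A guarantee based on residuals therefore needs $2^m$ bits of residual accuracy per bit of the solution. \hfill$\square$
\end{example}

The algorithm instead looks for a nonsingular system of equations that describes a solution. The agents first build a spanning tree and learn $p$ and the lengths of all blocks and data tuples. A {\em candidate} consists of:
\begin{itemize}
\item a set $S$ of at most $5m$ agents and an integer $0\le m'\le m$;
\item formulas over $\Bbbk$ for partial maps $P_0(\omega',u)\in\R^m$ and $P_i(\omega',u)\in\R^{n_i}$, where $u\in\R^{m'}$, $\omega'$ has the length of $\omega_S$, and the formula for $P_i$ with $i\ge 1$ may use $\omega_i$ as a parameter;
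\item rational $u^0\in\R^{m'}$, $R\in\R^{m'\times m}$ and $\gamma>0$, and positive integers $\kappa$ and $L$.
\end{itemize}
There are countably many candidates, and the agents use a common enumeration of them. Put $\rho:=2^{-\kappa}$ and $\eta_k:=\gamma\rho^{k+2}$. In Algorithm~\ref{algo:general}, all norms are maximum norms.

\begin{algorithm}[ht]
\caption{Distributed Algorithm for Semialgebraic Costs} \label{algo:general}
\begin{algorithmic}[1]
\STATE Take the next candidate. Set $k=0$ and $\xi_i^{-1}=0$.
\STATE The agents in $S$ broadcast $\omega^k$, which is $\omega_S$ rounded down to the grid $\eta_k\mathbb Z$. For $k\ge1$ this takes $\kappa$ new bits per entry.
\STATE Agent $i$ computes $y^k:=P_0(\omega^k,u^k)$ and its iterate $x_i^k:=P_i(\omega^k,u^k)$. It rounds $A_ix_i^k-b/p$ to the grid $\eta_k\mathbb Z$ to obtain $\xi_i^k$.
\STATE The integer vectors $(\xi_i^k-\xi_i^{k-1})/\eta_k$ are summed along the tree, and the total is broadcast. All agents obtain $s^k:=\sum_i\xi_i^k$ and set $u^{k+1}:=u^k-Rs^k$.
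\STATE An agent objects if one of its maps is undefined. For $k\ge1$, it also objects if a partial sum has an entry of magnitude at least $2^{4\kappa}$, or if one of the following exceeds $L\rho^k$:
\[
 \|x_i^k-x_i^{k-1}\|,\quad\|y^k-y^{k-1}\|,\quad\|s^k\|,\quad\dist\big((x_i^k,A_i^Ty^k),\operatorname{graph}\partial f_i\big).
\]
\STATE If some agent objects, go to Step 1. Otherwise increase $k$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

Round $0$ uses a prefix code for integers. An agent that cannot form a valid message sends zeros and objects. Collecting and announcing objections takes two bits per link. Each round $k\ge1$ therefore sends at most
\begin{equation} \label{eqn:round_cost}
 5mq\kappa+2m(4\kappa+1)+2\ \le\ (5mq+12m)\,\kappa
\end{equation}
bits over each link.

\section{Overall Convergence of the Distributed Algorithms} \label{sect:convergence}

\subsection{Exactness and Stability of the Two-stage Algorithm}

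\begin{theorem} \label{thm:group}
Let $(\beta,v)$ satisfy (\ref{eqn:stage1}). For each sufficiently small $\alpha>0$, there is a constant $L$ such that the output of Algorithm~\ref{algo:group} satisfies $\dist(\wh x,\Hcal)\le L\eta$ whenever $\wh\beta\in A\Ccal$ and $\eta:=\|\wh\beta-\beta\|_2+\|\wh v-v\|_2\le1$. In particular, the algorithm is exact when $\eta=0$.
\end{theorem}

\begin{proof}
Write $u=(v_l^Tu)v_l+(I-v_lv_l^T)u$ for $u=E_lx$. Since $\|v_l\|_2\le1$, this gives $f\le f_v$. Equality holds at $x^*$, because either $E_lx^*=0$ or $v_l=E_lx^*/\|E_lx^*\|_2$. Hence the set $\Hcal'$ of minimizers of $f_v$ on $\Pcal:=\{x\in\Ccal\,|\,Ax=\beta\}$ contains $x^*$ and lies in $\Hcal$. As $f_v$ is PA, Hoffman's bound \cite{Hoffman} gives $c>0$ with $f_v(x)\ge f(x^*)+c\dist(x,\Hcal')$ on $\Pcal$.

Let $\ol x$ be the least-norm point of $\Hcal'$. Since $\ol x^T(x'-\ol x)\ge0$ for $x'\in\Hcal'$, we have $\frac12\|x\|_2^2\ge\frac12\|\ol x\|_2^2-\|\ol x\|_2\dist(x,\Hcal')$. Put $J_v:=f_v+\frac\alpha2\|\cdot\|_2^2$ with $\alpha\|\ol x\|_2\le c/2$. Then
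\begin{equation} \label{eqn:sharp}
 J_v(x)\ge J_v(\ol x)+\tfrac c2\dist(x,\Hcal'),\qquad\forall\,x\in\Pcal.
\end{equation}
By Hoffman's bound again, there is a feasible point $x'$ of Stage 2 within $O(\eta)$ of $\ol x$, and a point $x''\in\Pcal$ within $O(\eta)$ of $\wh x$. The inequality $J_{\wh v}(\wh x)\le J_{\wh v}(x')$ keeps $\wh x$ bounded. Since $J$ is Lipschitz in $(v,x)$ on bounded sets, the same inequality gives $J_v(x'')\le J_v(\ol x)+O(\eta)$. Now apply (\ref{eqn:sharp}) to $x''$.
\end{proof}

\subsection{A Small Set of Agents Carries All Degeneracy}

Assume (A), and fix the list $\theta$ given by Proposition~\ref{prop:hierarchy}. The equation $AX(\theta)=b$ may be discontinuous and singular at $\theta$. We show that both defects disappear on a manifold described by the data of few agents.

We first recall the language of generic points. For tuples $\zeta,\omega$ of reals, let $\dim(\zeta/\omega)$ be the transcendence degree of $\Bbbk(\omega,\zeta)$ over $\Bbbk(\omega)$. It does not increase when $\omega$ is enlarged, and it is additive:
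\[
 \dim(\zeta,\zeta'/\omega)=\dim(\zeta/\omega)+\dim(\zeta'/\omega,\zeta).
\]
It is also the least dimension of a set defined over $\omega$ that contains $\zeta$, since a semialgebraic set and its Zariski closure have the same dimension \cite[Section 2.8]{BCR}. By (S2), $\zeta$ lies on an analytic manifold $M$ defined over $\omega$ with $\dim M=\dim(\zeta/\omega)$. We then say that $\zeta$ is {\em generic in $M$ over $\omega$}. Such a point has the following property.
\begin{itemize}
\item[(G)] Every set defined over $\omega$ that contains $\zeta$ contains a neighborhood of $\zeta$ in $M$. Every map defined over $\omega$ whose domain contains $\zeta$ is analytic of constant rank on $M$ near $\zeta$.
\end{itemize}
Indeed, by (S2) the exceptional points of $M$ lie in a set of smaller dimension defined over $\omega$, which cannot contain $\zeta$.

\begin{lemma} \label{lem:first_core}
There is a set $T$ of at most $m$ agents with $\dim(\theta/\omega_T)\le2m$.
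\end{lemma}

\begin{proof}
Let $V_i^j$ be the linear span of $A_i(F_i^j-F_i^j)$. These spaces decrease with $j$, and $\sum_iV_i^j$ has dimension $m_j$. For $j=\nu,\ldots,0$, add agents to $T$ until $\sum_{i\in T}V_i^j=\sum_iV_i^j$, choosing each one so that the dimension increases. Then $|T|\le m_0\le m$.

Fix $j\ge1$, and let $G$ be the projection of $\sum_{i\in T}A_iF_i^{j-1}$ onto $\R^{J_{j-1}}$. This convex set is defined over $(\omega_T,y,w_1,\ldots,w_{j-1})$. The projection is injective on that sum, so $w_j$ exposes a face of $G$ of dimension $m_j$. Let $N$ be the set of all $w\in\R^{J_{j-1}}$ exposing a nonempty face of this dimension. It is defined over the same tuple.

Split $N$ into manifolds on which the support function $h_G$ is analytic. If $\xi$ lies in the face exposed by $w$, then $w'\mapsto h_G(w')-\xi^Tw'$ is minimized at $w$. So all such $\xi$ have the same projection on the tangent space of the manifold through $w$. This space is thus orthogonal to the directions of the face, and $\dim N\le m_{j-1}-m_j$. By additivity,
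\[
 \dim(\theta/\omega_T)\le m+\sum_{j=1}^\nu(m_{j-1}-m_j)+m_\nu\le2m. \qedhere
\]
\end{proof}

\begin{proposition} \label{prop:core}
There are a set $S$ of at most $5m$ agents and an analytic manifold $M$ defined over $\omega_S$ such that:
\begin{itemize}
\item[(i)] $\theta$ is generic in $M$ over $(\omega_S,\omega_i)$ for every $i$, so that $X$ is analytic on $M$ near $\theta$;
\item[(ii)] On $M$, the map $X$ has constant rank near $\theta$, and $\ker D(AX)(\theta)=\ker DX(\theta)$.
\end{itemize}
\end{proposition}

\begin{proof}
{\em Step 1: choice of $S$}. Call $S$ {\em stable} if $\dim(\theta/\omega_S,\omega_i)=\dim(\theta/\omega_S)$ for all $i$. Any set can be made stable by adding agents, each of which lowers this dimension. For stable $S$, let $M_S$ be a manifold in which $\theta$ is generic over $\omega_S$. Then (i) holds for $M_S$. Let
\[
 W_S:=\ker D(AX|_{M_S})(\theta)\subseteq T_\theta M_S.
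\]
If $S\subseteq S'$ are both stable, then (G) gives $M_{S'}\subseteq M_S$ near $\theta$, so $W_{S'}\subseteq W_S$.

Let $\mathbb K$ be the real closure of $\Bbbk(\omega_1,\ldots,\omega_p,\theta)$. It is countable, and $W_S$ has a basis $(v_j)$ with entries in $\mathbb K$. Choose reals $\lambda_j$ algebraically independent over $\mathbb K$, and put
\[
 \delta_S:=\sum_j\lambda_jv_j,\qquad e(S):=\dim(\delta_S/\omega_S,\theta).
\]
The space $T_\theta M_S$ is defined over $(\omega_S,\theta)$, so $\dim W_S\le e(S)\le\dim M_S$. A polynomial over $\mathbb K$ that vanishes at $\delta_S$ vanishes on $W_S$. Hence, over any subfield of $\mathbb K$, no point of $W_S$ has larger transcendence degree than $\delta_S$.

Suppose $\dim(\delta_S/\omega_S,\omega_i,\theta)<e(S)$ for some $i$, and let $S'\supseteq S\cup\{i\}$ be stable. Since $\delta_{S'}\in W_S$,
\[
 e(S')\le\dim(\delta_S/\omega_{S'},\theta)<e(S).
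\]
Start from the set $T$ of Lemma~\ref{lem:first_core} and make it stable. As long as such an $i$ exists, add it and restore stability. At most $2m$ additions lower $\dim(\theta/\omega_S)$, and at most $2m$ lower $e(S)$. We end with a stable set $S$ of size at most $5m$ for which no such $i$ exists. Write $M,W,\delta$ for $M_S,W_S,\delta_S$.

Let $Z$ be a manifold in which $\zeta:=(\theta,\delta)$ is generic over $\omega_S$. By construction and additivity,
\begin{equation} \label{eqn:generic}
 \zeta\text{ is generic in $Z$ over $(\omega_S,\omega_i)$ for every }i.
\end{equation}

{\em Step 2: a curve in the direction $\delta$}. By (G), after intersecting $Z$ with a small rational ball, we may assume that $Z$ lies in the tangent bundle of $M$ and that the projection $\pi:Z\to M$ has constant rank. This rank is $\dim M$; otherwise $\pi(Z)$ would be a set of smaller dimension that is defined over $\omega_S$ and contains $\theta$. So $\pi$ is a submersion, and its fibers have dimension $e(S)\ge\dim W$.

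For $(\theta',\delta')\in Z$, let $Y(\theta',\delta')$ be the shortest tangent vector to $Z$ that $D\pi$ maps to $\delta'$. This is an analytic vector field defined over $\omega_S$. Let $\zeta(t)$ be its integral curve with $\zeta(0)=\zeta$. Put
\[
 \theta(t):=\pi(\zeta(t)),\qquad x_i(t):=X_i(\theta(t)),\qquad\xi_i(t):=A_ix_i(t).
\]
These curves and $f_i(x_i(t))$ are analytic on an interval around $0$. The velocity of $\theta(t)$ at $0$ is $\delta\in W$, so
\begin{equation} \label{eqn:sum_zero}
 \sum_i\xi_i'(0)=0.
\end{equation}

{\em Step 3: the responses stay in a common face}. We prove by induction on $j=0,\ldots,\nu$ that
\begin{equation} \label{eqn:common_face}
 x_i(s)\in F_i^j(\theta(t))\qquad\text{for all $i$ and all small }s,t.
\end{equation}
For $j=0$, let $w(t):=y(t)$ and $c_i(t):=f_i(x_i(t))$. For $j\ge1$, let $w(t):=w_j(t)$ and $c_i:=0$. Define
\[
 G_i(s,t):=c_i(s)-c_i(t)-w(t)^T\big(\xi_i(s)-\xi_i(t)\big).
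\]
By (\ref{eqn:response}) and the induction hypothesis, $G_i\ge0$, and (\ref{eqn:common_face}) is equivalent to $G_i\equiv0$. As $G_i(t,t)=0$, the derivative $\partial_sG_i$ vanishes on the diagonal; that is, $c_i'(s)=w(s)^T\xi_i'(s)$. Expanding $w(t)$ around $s$ gives
\begin{equation} \label{eqn:expansion}
 \partial_sG_i(s,t)=\big(w(s)-w(t)\big)^T\xi_i'(s)=-\sum_{l\ge1}\frac{(t-s)^l}{l!}H_{il}(s),\qquad H_{il}(s):=w^{(l)}(s)^T\xi_i'(s).
\end{equation}
It suffices to show that every $H_{il}$ vanishes identically. Suppose this holds for all $i$ and all orders below $l$. Then (\ref{eqn:expansion}) yields
\[
 0\le G_i(s,0)=\frac{(-1)^{l+1}H_{il}(0)}{(l+1)!}\,s^{l+1}+O(s^{l+2}).
\]
Letting $s\downarrow0$ gives $(-1)^{l+1}H_{il}(0)\ge0$ for every $i$. By (\ref{eqn:sum_zero}), $\sum_iH_{il}(0)=0$. Hence $H_{il}(0)=0$ for every $i$.

Now view $Y$ as a derivation, and $w$ and $A_iX_i$ as functions on $Z$. Then $H_{il}(s)$ is the value at $\zeta(s)$ of the function $(Y^lw)^T\,Y(A_iX_i)$. This function is defined over $(\omega_S,\omega_i)$ and vanishes at $\zeta$. By (\ref{eqn:generic}) and (G), it vanishes near $\zeta$. So $H_{il}$ vanishes near $0$, and on the whole interval by analyticity. This completes both inductions.

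{\em Step 4: the kernel and the rank}. By (\ref{eqn:common_face}) with $j=\nu$, the point $x_i(s)$ lies in the set onto which $A_i^Tz(t)$ is projected. Thus $(A_i^Tz(t)-x_i(t))^T(x_i(s)-x_i(t))\le0$. Adding the same inequality with $s$ and $t$ exchanged gives
\[
 \|x_i(s)-x_i(t)\|_2^2\le\big(z(s)-z(t)\big)^T\big(\xi_i(s)-\xi_i(t)\big).
\]
Hence $\|x_i'(0)\|_2^2\le z'(0)^T\xi_i'(0)$. Summing over $i$ and using (\ref{eqn:sum_zero}), we get $DX(\theta)\delta=0$. The vectors $DX(\theta)v_j$ have entries in $\mathbb K$, and the $\lambda_j$ are linearly independent over $\mathbb K$. So $DX(\theta)$ vanishes on $W$. The reverse inclusion is trivial, and therefore $\ker DX(\theta)=W$.

Finally, (\ref{eqn:generic}) and (G) show that $DX_i(\theta')\delta'=0$ for every $i$ and all $(\theta',\delta')\in Z$ near $\zeta$. For $\theta'\in M$ near $\theta$, the space $\ker DX(\theta')$ thus contains an open piece of a fiber of $\pi$, so its dimension is at least $\dim W$. By upper semicontinuity it equals $\dim W$. The rank is therefore constant.
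\end{proof}

The next lemma turns this into a nonsingular system that tolerates errors in the shared data.

\begin{lemma} \label{lem:system}
There are a set $S$ of at most $5m$ agents, an integer $m'\le m$, a point $u_*\in\R^{m'}$, and maps $P_0,\ldots,P_p$ as in a candidate, such that:
\begin{itemize}
\item[(i)] All $P_i$ are analytic on a full neighborhood of $(\omega_S,u_*)$;
\item[(ii)] $x_i^*:=P_i(\omega_S,u_*)$ and $y^*:=P_0(\omega_S,u_*)$ form a KKT pair;
\item[(iii)] The map $u\mapsto\sum_{i=1}^pA_iP_i(\omega_S,u)$ has an injective derivative at $u_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $S$ and $M$ from Proposition~\ref{prop:core}, and let $d:=\dim M$. Some $d$ coordinates $u$ form a chart of $M$ near $\theta$; let $u_0$ be their values at $\theta$. The inverse chart is $u\mapsto\Gamma(\omega_S,u)$, where $\Gamma$ is a partial map given by a formula over $\Bbbk$. By Proposition~\ref{prop:core}(i), $\dim(u_0/\omega_S,\omega_i)=d$ for each $i$.

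Let $N_i$ be a manifold in which $\omega_S$ is generic over $\omega_i$. By additivity, $(\omega_S,u_0)$ is generic in $N_i\times\R^d$ over $\omega_i$. So $X_i\circ\Gamma$ is defined and analytic on $N_i\times\R^d$ near this point. The nearest point map $\Pi_{N_i}$ is defined over $\omega_i$ and is analytic near $\omega_S$. Hence
\[
 P_i(\omega',u):=X_i\big(\Gamma(\Pi_{N_i}(\omega'),u)\big)
\]
is defined over $\omega_i$ and analytic on a full neighborhood of $(\omega_S,u_0)$. Define $P_0$ in the same way from the $y$-part of $\Gamma$, with the empty tuple in place of $\omega_i$.

Let $m'\le m$ be the common rank of $DX(\theta)$ and $D(AX)(\theta)$. Split $u=(u',u'')$ with $u'\in\R^{m'}$ so that the partial derivative of $AX$ in $u'$ is injective at $u_0$. By constant rank, the level set of $X$ through $u_0$ is locally a graph over $u''$. Choose a point $(u_*,u''_*)$ of this level set with $u''_*$ rational, so close to $u_0$ that analyticity and injectivity persist. Fix $u''=u''_*$ in all the maps. The responses at this point equal $X(\theta)$, so they are feasible and form a KKT pair with the corresponding $y$-part.
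\end{proof}

\subsection{Linear Convergence without Error Bounds}

We can now prove the second main result.

\begin{theorem} \label{thm:main_conv}
Assume (A). On any connected graph, Algorithm~\ref{algo:general} abandons only finitely many candidates, and its iterates converge to a solution $x^*$. They come within distance $\varepsilon$ of $x^*$, and remain there, after at most
\[
 (5mq+12m)\log(1/\varepsilon)+O(1)
\]
bits have crossed any link.
\end{theorem}

\begin{proof}
We first construct a candidate that is never abandoned. Take $S$, $u_*$ and the maps $P_i$ from Lemma~\ref{lem:system}, and let $\Psi(u):=\sum_iA_iP_i(\omega_S,u)-b$. Then $\Psi(u_*)=0$, and $D\Psi(u_*)$ has a left inverse $R_*$. Choose $\Lambda\ge1+\|R_*\|$ that also bounds the Lipschitz constants of all $P_i$, $A_iP_i$ and $A_i^TP_0$ on a neighborhood of $(\omega_S,u_*)$. Choose $\kappa$ so that $\rho=2^{-\kappa}\le1/(8p\Lambda^2)$.

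Next choose a rational $R$ near $R_*$ and a small rational $\gamma>0$ such that $\|R\|\le\Lambda$, the $\gamma$-ball around $(\omega_S,u_*)$ lies in that neighborhood, and
\[
 \|I-R\,D\Psi(u)\|\le\rho/2\qquad\text{whenever }\|u-u_*\|\le\gamma.
\]
Take a rational $u^0$ within $\gamma$ of $u_*$. Suppose $\|u^k-u_*\|\le\gamma\rho^k$. Since $\|\omega^k-\omega_S\|\le\eta_k$, we have $\|s^k-\Psi(u^k)\|\le2p\Lambda\eta_k$. Therefore
\[
 \|u^{k+1}-u_*\|\le\frac\rho2\,\gamma\rho^k+2p\Lambda^2\gamma\rho^{k+2}\le\gamma\rho^{k+1}.
\]
Moreover, $\xi_i^k$ is within $2\Lambda\gamma\rho^k$ of $A_ix_i^*-b/p$. For $k\ge 1$, every partial sum in Step 4 is thus bounded by
\[
 4p\Lambda\gamma\rho^{k-1}/\eta_k=4p\Lambda\rho^{-3}<2^{4\kappa}.
\]
By induction, these bounds hold in all rounds. By Lemma~\ref{lem:system}(ii), the four quantities in Step 5 are $O(\rho^k)$. With $L$ large, no agent ever objects.

It follows that the enumeration reaches a first candidate that is never abandoned, possibly a different one from that just constructed. The set-up, the earlier candidates and round $0$ cost a finite number of bits, independent of $\varepsilon$. For the final candidate, the tests in Step 5 show that $(x^k,y^k)$ converges to some $(x^*,y^*)$, with $\|x^k-x^*\|\le L\rho^k$. They also give $\|Ax^k-b\|\le L\rho^k+p\eta_k$, so $Ax^*=b$. The graph of $\partial f_i$ is closed, so $A_i^Ty^*\in\partial f_i(x_i^*)$. Hence $x^*\in\Hcal$. Accuracy $\varepsilon$ holds from round $\kappa^{-1}\log(1/\varepsilon)+O(1)$ on, and (\ref{eqn:round_cost}) gives the stated bound.
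\end{proof}

Call a protocol {\em consensus based} if each agent's iterate is a Borel function of its own data, of $b$, and of a transcript shared by all agents. The agents may keep arbitrary local state, and the transcript may be produced in any way. This class contains dual and splitting methods that interact through common quantized averages. It also contains Algorithm~\ref{algo:general}, whose transcript consists of the bits broadcast in Steps 2, 4 and~6.

\begin{corollary} \label{coro:optimal}
For problems satisfying (A) with $q\le Cm$, where $C$ is a sufficiently large constant, the optimal worst-case value of
\[
 \limsup_{\varepsilon\to0}\ \frac{\text{transcript length needed for accuracy }\varepsilon}{\log(1/\varepsilon)}
\]
among consensus based protocols is $\Theta(m^2)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main_conv}. A consensus based protocol defines a binary scheme. The lower bound therefore follows from Lemma~\ref{lem:counting} and the type III family of Proposition~\ref{prop:families}, applied to the nuclear norm on $2\times2$ matrices.
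\end{proof}

\section{Conclusions} \label{sect:conclusions}

Exact recovery of a primal solution from shared prices takes $m$, $2m$ or $m(m+1)/2+1$ real numbers, according to the flats of the penalty. Separable exact regularization works for all data precisely in the first case, and group norms are handled by keeping the first-stage dual vector in the second stage. For general semialgebraic costs with a multiplier, the data of $5m$ agents suffice to remove all degeneracy. This gives linear convergence at an asymptotic communication cost that is independent of the number of agents and, for blocks of bounded size, of optimal order among consensus based protocols.

The lower bounds concern shared messages and do not apply to protocols that send each agent its own quota. Algorithm~\ref{algo:general} finds the relevant agents by enumeration, gives no stopping certificate, and is not proposed as a practical method. Finding these agents efficiently for second-order cone and semidefinite blocks remains open.

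\end{document}
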